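# Exponential Lower Bounds for Local Sampling of Sparse Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning of directed acyclic graphs relies largely on Markov chains that modify the current graph locally. We show that such chains can need exponential time even if the true network has maximum degree four, the data identify its Markov equivalence class, and the chain starts inside this class. The bound applies to structure MCMC, to partition MCMC, and to every sampler whose edge reversals in one step can be covered by an eighth of the vertices. For every equivalence class of bounded degree, we also determine the mixing time of the covered edge reversal walk up to a polynomial factor.

## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for dependence and causation. Since data rarely single out one DAG, Bayesian structure learning reports a posterior distribution over all of them. Beyond a few dozen variables, this distribution is usually explored by Markov chain Monte Carlo. The classical method, *structure MCMC*, adds, deletes or reverses one edge at a time (Madigan and York, 1995; Giudici and Castelo, 2003). Its slow convergence in experiments has prompted larger moves (Grzegorczyk and Husmeier, 2008; Goudie and Mukherjee, 2016; Kuipers and Moffa, 2017).

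A basic question about these samplers is whether they converge in polynomial time when the true network is sparse and data are plentiful. There is a good reason to expect this. For large samples, every DAG is connected to the true Markov equivalence class (MEC) by single-edge changes that never lower the score (Chickering, 2002). Inside the class, all DAGs have the same score and are connected by reversals of covered edges (Chickering, 1995).

Table 1 lists the closest results. Bernstein and Tetali (2017) studied the random walk that reverses covered edges within an MEC. They proved an exponential lower bound for two overlapping cliques of linear size, and identified large overlapping cliques as the key obstacle to rapid mixing. They also gave an upper bound, without a matching lower bound. Zhou and Chang (2023) proved rapid mixing for a sampler that moves between equivalence classes. Their assumptions require, among other things, that the distribution have a sparse factorization in every variable ordering. Neither work decides the question for DAG samplers on networks of bounded degree.

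| | Chain | Networks | Result |
|---|---|---|---|
| Bernstein and Tetali (2017) | covered edge reversals | cliques of size $2n/3$ | exponential lower bound |
| Zhou and Chang (2023) | walk on MECs | sparse in every ordering | polynomial upper bound |
| This work | every local DAG sampler | maximum degree 4 | exponential lower bound |
| This work | covered edge reversals | every MEC of bounded degree | tight up to $n^{O(1)}$ |

*Table 1: Mixing time bounds for networks with $n$ vertices.*

In this paper, we answer the question in the negative. Our tool is the idea behind the Clique-Picking algorithm of Wienöbst, Bannach and Liśkiewicz (2023): once a clique is placed first, the rest of an MEC falls apart into independent subproblems. They sum over the possible first cliques to obtain the size of the class. We compare the individual terms instead. Even in bounded degree, the terms can differ exponentially, and a local sampler has to pass through the small ones to travel between the large ones.

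### Our Contributions

Call a Markov chain on DAGs *$r$-local* if the edges reversed in any one step can be covered by $r$ vertices. A step may add and delete any number of edges.

**Theorem 1 (Main).** *There is a constant $C$ such that, for every sufficiently large $n$ divisible by 8, some Gaussian Bayesian network with $n$ vertices, maximum degree 4 and maximum in-degree 2 has an edge $e^*$ with the following property. Let $\Omega$ be the MEC of the network, and let $\pi$ be the BGe or BIC posterior given $N\ge n^C$ samples. With probability $1-O(n^{-2})$ over the data:*

1. *We have $\pi(\Omega)=1-O(n^{-2})$, and each direction of $e^*$ has posterior probability $1/2\pm O(n^{-2})$.*
2. *Let $G_0,G_1,\dots$ be any $(n/8)$-local chain with stationary distribution $\pi$, where $G_0$ is uniform on $\Omega$. For every $t\le\exp(n/50)$, with probability $1-O(n^{-2})$ the graph $G_t$ contains $e^*$ in the direction it had in $G_0$.*

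*In particular, every such chain has mixing time at least $\exp(n/50)$.*

The chain may depend on the data and need not be reversible. The locality $n/8$ is optimal up to a constant factor, because independent sampling from $\pi$ is $n$-local.

Our second result says which sparse classes are slow. Let $\tau$ be the relaxation time of the walk on an MEC in which every covered edge is reversed at rate one.

**Theorem 2.** *Given a CPDAG with $n$ vertices whose undirected part has maximum degree $\Delta\ge1$, one can compute in polynomial time a number $\mathrm{bar}$ such that*
$$\frac{\mathrm{bar}}{n^3}\ \le\ \tau\ \le\ 5n^3\max\{n^2,(\Delta!)^2\}\cdot\mathrm{bar}.$$
*For $\Delta\le3$ we always have $\tau=O(n^5)$. For $\Delta=4$ there are classes with $\tau\ge(3/2)^{n/8}/n^3$.*

The two bounds agree up to a polynomial factor whenever $\Delta=O(\log n/\log\log n)$.

Section 2 fixes the setting. Section 3 draws consequences for existing samplers, using Theorem 1 as a black box. We prove Theorem 2 in Section 4 and Theorem 1 in Section 5, and conclude in Section 6. Three technical proofs are deferred to Section 7.

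## 2. Preliminaries

We write $\mathrm{Pa}_G(v)$ for the parents of $v$ in a DAG $G$. Two DAGs are Markov equivalent if, and only if, they have the same skeleton and v-structures (Verma and Pearl, 1990). An MEC is represented by its CPDAG, whose undirected components are connected chordal graphs (UCCGs). The members of the class arise by choosing, independently for each component, an acyclic orientation without v-structures, called an AMO (Andersson et al., 1997). We denote the set of AMOs of a UCCG $H$ by $\Omega(H)$. This set is itself an MEC.

**The flip walk.** An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. At most one covered edge enters each vertex. The *flip graph* of an MEC joins two members if they differ in exactly one edge. Such a flip is precisely the reversal of a covered edge, and the flip graph is connected (Chickering, 1995).

For a real function $f$ on an MEC $\Omega$ and a set $U\subseteq\Omega$, let
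$$\mathcal E(f)=\sum_{\text{flips }\{\alpha,\beta\}}(f(\alpha)-f(\beta))^2,\qquad \mathcal V_U(f)=\min_{\mu\in\mathbb R}\sum_{\alpha\in U}(f(\alpha)-\mu)^2 .$$
The relaxation time $\tau$ is the least number with $\mathcal V_\Omega(f)\le\tau\,\mathcal E(f)$ for all $f$. We write $\tau(H)$ for the class $\Omega(H)$, with $\tau=0$ for a class with one member. The discrete walk that draws an ordered pair of vertices, and reverses it if it is a covered edge, has relaxation time $n^2\tau$. Its mixing time agrees with this up to a factor $O(\log|\Omega|)=O(n\log n)$ (Levin and Peres, 2017).

We use three standard facts. The relaxation time of a Cartesian product is the maximum over the factors. A connected flip graph with $M$ nodes has $\tau\le M^2$. A complete graph on $j\ge2$ vertices has $\tau=1/(2-2\cos(\pi/j))\le j^2$ (Bacher, 1994).

**Posteriors.** The data are $N$ independent draws from $\mathcal N(0,\Sigma)$, with Gram matrix $\mathbf S$. For a vertex $v$ and a set $A\not\ni v$ of size $j$, put
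$$\mathrm{RSS}(v,A)=\frac{\det\mathbf S_{A\cup\{v\}}}{\det\mathbf S_A},\qquad T(v,A)=\frac{\det(I+\mathbf S_{A\cup\{v\}})}{\det(I+\mathbf S_A)} .$$
Up to factors that do not depend on the graph, the two usual local scores are
$$s_{\rm BIC}(v,A)=\mathrm{RSS}(v,A)^{-N/2}N^{-j/2},\qquad s_{\rm BGe}(v,A)=\frac{\Gamma\big(\frac{N+\nu+j}2\big)}{\Gamma\big(\frac{\nu+j}2\big)}\cdot\frac{T(v,A)^{-(N+\nu+j)/2}}{\det(I+\mathbf S_A)^{1/2}} .$$
The second is the marginal likelihood for centered data under a Wishart prior with identity scale and $n+\nu-1$ degrees of freedom, for a fixed $\nu>0$ (Geiger and Heckerman, 2002). The posterior is
$$\pi(G)\ \propto\ w(G)=\gamma^{|E(G)|}\prod_v s(v,\mathrm{Pa}_G(v)),$$
where $\exp(-n)\le\gamma\le1$ is arbitrary. The choice $\gamma=1$ gives the uniform prior. Both scores are invariant under flips, so $w$ is constant on every MEC.

We impose no bound on the number of parents. Our proofs remain valid if $\pi$ is restricted to any set of DAGs containing the true class.

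**Faithfulness.** We call $\Sigma$ *$\rho$-faithful* to a UCCG $H$, for $0<\rho\le1$, if the partial correlation of $u$ and $v$ given $A$ is zero when $A$ separates $u$ from $v$ in $H$, and is at least $\rho$ in absolute value otherwise. A DAG is an *I-map* if $\mathcal N(0,\Sigma)$ factorizes according to it. Every AMO of $H$ is then an I-map (Lauritzen, 1996).

## 3. Some Consequences for Structure Learning

### 3.1 The Standard Samplers Are Local

**Proposition 3.** *Structure MCMC, the edge reversal move of Grzegorczyk and Husmeier (2008), and partition MCMC are 2-local. A Gibbs sampler that redraws $r$ parent sets at a time is $r$-local.*

*Proof.* Reversing an edge changes the parent sets of its endpoints. Hence a move that changes at most $r$ parent sets is $r$-local. This covers all cases except partition MCMC.

Partition MCMC (Kuipers and Moffa, 2017) assigns to a DAG the ordered partition obtained by repeatedly removing all vertices without parents. It runs a chain on such partitions and draws a DAG from $\pi$ conditioned on the current one. The resulting DAGs form a Markov chain with stationary distribution $\pi$. An edge can be reversed only if its endpoints appear in strictly opposite orders in the two partitions. Splitting a part and joining adjacent parts create no such pair. When one vertex is moved or two are swapped, every such pair contains one of these vertices. ∎

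### 3.2 Estimating Edge Probabilities

The usual output of these samplers is the frequency of each directed edge along a run.

**Corollary 4.** *In the setting of Theorem 1, fix a direction of $e^*$ and a run length $t\le\exp(n/50)$. With probability $1-O(1/n)$, the frequency of this directed edge in $G_1,\dots,G_t$ is below $1/n$ or above $1-1/n$, although its posterior probability tends to $1/2$.*

*Proof.* The expected fraction of steps at which $e^*$ is not present in its initial direction is $O(n^{-2})$. Apply Markov's inequality. ∎

A run thus reports near certainty about a causal direction that the data leave open. Starting from a member of the true class, as returned by a consistent learning algorithm, does not prevent this.

One nonlocal step does. Replacing the current DAG by a uniform member of its MEC preserves $\pi$ and takes polynomial time (Wienöbst et al., 2023). From any DAG in $\Omega$, this step reaches total variation distance $O(n^{-2})$ from $\pi$, by the first part of Theorem 1.

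## 4. The Barrier of a Markov Equivalence Class

Throughout this section, $H$ is a UCCG with $n\ge2$ vertices and $\Omega=\Omega(H)$. Recall that $H$ has at most $n$ maximal cliques.

### 4.1 Source Cliques and Known Facts

For a nonempty clique $K$, let $\Omega_K$ be the set of AMOs in which no edge enters $K$ from outside. These are the AMOs with a topological ordering that starts with $K$. The following statement summarizes the decomposition behind Clique-Picking.

**Proposition 5 (Wienöbst et al., 2023, Section 4).** *Every AMO has exactly one source and lies in $\Omega_K$ for some maximal clique $K$. For every nonempty clique $K$, the vertices outside $K$ are partitioned into a family $\mathcal C(K)$ of induced UCCGs such that:*

1. *Every edge that lies neither in $K$ nor in a member of $\mathcal C(K)$ has the same direction throughout $\Omega_K$.*
2. *Restriction is a bijection from $\Omega_K$ to $\Omega(H[K])\times\prod_{F\in\mathcal C(K)}\Omega(F)$.*
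3. *All vertices of one $F\in\mathcal C(K)$ have the same parents outside $F$.*

*The family $\mathcal C(K)$ and the number $|\Omega_K|$ can be computed in polynomial time.*

Consequently, the flip graph induced on $\Omega_K$ is a Cartesian product of smaller flip graphs. Moreover, the unique source lies in $K$, so each $F\in\mathcal C(K)$ has a parent outside $F$. This parent is adjacent to all of $F$, and hence $F$ has at most $\Delta$ vertices.

### 4.2 Defining and Computing the Barrier

The sets $\Omega_K$ overlap. In counting, the overlaps have to be removed. For a random walk, they are the passages from one set to the next.

**Definition 6.** For maximal cliques $K\ne K'$, let $W(K)=|\Omega_K|$ and $J(K,K')=|\Omega_K\cap\Omega_{K'}|$. Let $J^*(K,K')$ be the maximum of $\min_iJ(K_{i-1},K_i)$ over all sequences $K=K_0,\dots,K_\ell=K'$ of distinct maximal cliques. The *barrier* of $H$ is
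$$\mathrm{bar}(H)=\max_{K\ne K'}\frac{\min\{W(K),W(K')\}}{J^*(K,K')}\ \ge1 .$$
For complete $H$, we put $\mathrm{bar}(H)=1$.

This is an analogue of the critical height in simulated annealing (Holley and Stroock, 1988), with numbers of orientations in place of Boltzmann weights.

**Lemma 7.** *The barrier can be computed in polynomial time.*

*Proof.* Given $W$ and $J$, the values $J^*$ solve a widest path problem. So it suffices to compute $J(K,K')$. Let $S=K\cap K'$. If $S=\emptyset$, then $J=0$ by uniqueness of the source. Otherwise $\Omega_K\cap\Omega_{K'}\subseteq\Omega_S$.

By Proposition 5, an AMO may start with $S$ and continue with $K\setminus S$ in any order. Thus $K\setminus S$ lies in a single $F\in\mathcal C(S)$, and the parents of $F$ are exactly $S$. An AMO in $\Omega_S$ therefore belongs to $\Omega_K$ if, and only if, its restriction to $F$ starts with $K\setminus S$. Define $F'$ in the same way for $K'$.

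If $F=F'$, then $J=0$, since an AMO of $F$ cannot start with each of two disjoint cliques. Otherwise,
$$J(K,K')=|S|!\cdot|\Omega_{K\setminus S}(F)|\cdot|\Omega_{K'\setminus S}(F')|\prod_{F''\in\mathcal C(S)\setminus\{F,F'\}}|\Omega(F'')|,$$
and Clique-Picking computes every factor. ∎

### 4.3 The Barrier Controls the Relaxation Time

We first show that the sets $\Omega_K$ cover the edges of the flip graph as well as its nodes.

**Lemma 8.** *If $\alpha,\beta\in\Omega$ differ by a flip, then both lie in $\Omega_K$ for some maximal clique $K$.*

*Proof.* Let $u\to v$ be the covered edge of $\alpha$ that is reversed. It suffices to find a maximal clique $K$ with $\alpha\in\Omega_K$ that contains both or neither of $u,v$.

Take any maximal $K$ with $\alpha\in\Omega_K$. The only case to treat is $u\in K$ and $v\notin K$. Then $\mathrm{Pa}(u)\cup\{u\}$ is an initial segment of $K$, and it equals $\mathrm{Pa}(v)$. So $L=\mathrm{Pa}(v)\cup\{v\}$ is a clique with $\alpha\in\Omega_L$.

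If $L$ is not maximal, let $z$ be its earliest common neighbor in a topological ordering. All of $L$ are parents of $z$. Any further parent would be an earlier common neighbor of $L$, as there are no v-structures. Hence $\alpha\in\Omega_{L\cup\{z\}}$, and we repeat until the clique is maximal. ∎

Since the flip graph is connected, the lemma also shows that $J^*>0$.

**Theorem 9.** *Let $\tau^\circ$ be the maximum of $n^2$ and all $\tau(F)$, where $F\in\mathcal C(K)$ for a maximal clique $K$. Then*
$$\mathrm{bar}(H)/n^3\ \le\ \tau(H)\ \le\ 5n^3\,\tau^\circ\,\mathrm{bar}(H).$$

The upper bound follows the decomposition method of Madras and Randall (2002), which Bernstein and Tetali (2017) also applied to a cover indexed by maximal cliques. Proposition 5 supplies the exact structure of the pieces. Comparing each overlap with the lighter of the two cliques to be connected is what permits a matching lower bound.

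*Proof.* *Upper bound.* Fix $f$, and let $\mu_K$ be its mean on $\Omega_K$. The product structure gives $\mathcal V_{\Omega_K}(f)\le\tau^\circ\mathcal E(f)$. Summing the inequality $(\mu_K-\mu_{K'})^2\le2(f-\mu_K)^2+2(f-\mu_{K'})^2$ over $\Omega_K\cap\Omega_{K'}$ yields
$$J(K,K')\,(\mu_K-\mu_{K'})^2\le4\tau^\circ\mathcal E(f).$$
Let $K^*$ maximize $W$. Every maximal clique $K$ is joined to $K^*$ by fewer than $n$ overlaps, each of size at least $W(K)/\mathrm{bar}(H)$. By the triangle inequality,
$$W(K)(\mu_K-\mu_{K^*})^2\le4n^2\,\mathrm{bar}(H)\,\tau^\circ\mathcal E(f).$$
As the sets $\Omega_K$ cover $\Omega$, we obtain
$$\mathcal V_\Omega(f)\le\sum_K\Big(\mathcal V_{\Omega_K}(f)+W(K)(\mu_K-\mu_{K^*})^2\Big)\le5n^3\,\mathrm{bar}(H)\,\tau^\circ\mathcal E(f).$$

*Lower bound.* The flip graph has degree at most $n$, so $\tau(H)\ge1/(2n)$. We may therefore assume $\mathrm{bar}(H)\ge n^2/2$.

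Let $K,K'$ attain the barrier, and put $M=\min\{W(K),W(K')\}$ and $J=J^*(K,K')$. Let $\mathcal A$ be the set of maximal cliques reachable from $K$ through overlaps larger than $J$. Then $K'\notin\mathcal A$. Define
$$U=\bigcup_{L\in\mathcal A}\Omega_L,\qquad U'=\bigcup_{L\notin\mathcal A}\Omega_L ,$$
where $L$ ranges over maximal cliques. At most $n^2/4$ pairs of cliques cross the cut, so $|U\cap U'|\le n^2J/4\le M/2$. Thus $U$ and $\Omega\setminus U$ both have at least $M/2$ elements, and the indicator $f$ of $U$ satisfies $\mathcal V_\Omega(f)\ge M/4$.

By Lemma 8, every flip that leaves $U$ starts in $U\cap U'$. Hence $\mathcal E(f)\le n^3J/4$, which gives $\tau(H)\ge M/(n^3J)$. ∎

**Example 10.** The graph of Bernstein and Tetali consists of two cliques of size $2k$ that share $k$ vertices. Here $W=(2k)!\,k!$ and $J=(k!)^3$, and all subproblems are complete graphs. The relaxation time is therefore $\binom{2k}{k}$ up to a polynomial factor. ◇

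### 4.4 The Threshold at Degree Four

In Example 10, a single overlap is exponentially smaller than the sets it connects. We now build a barrier from many constant factors instead.

A *block* of $H$ is a bridge or a maximal 2-connected subgraph. Given a vertex $s$, the *gate* of a block is the vertex at which every path from $s$ enters it. If the block contains $s$, its gate is $s$.

**Lemma 11.** *An orientation of $H$ is an AMO with source $s$ if, and only if, it restricts on every block to an AMO whose source is the gate.*

*Proof.* In an AMO with source $s$, every vertex is reached from $s$ by a directed path. Such a path to a vertex of a block passes through the gate and then stays in the block. So the gate is the source of the restriction.

Conversely, $s$ is the gate of all its blocks, and every other vertex is the gate of all its blocks but one. Hence $s$ has no parents, and the parents of any other vertex lie in one block. This excludes v-structures. There is no directed cycle, as every cycle lies in a block. ∎

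A *diamond* has vertices $a,b,c,d$ and all edges except $ad$. Picking $a$ as the source leaves only the edge $bc$ free, which gives **two** AMOs. Picking $b$ leaves the path $a-c-d$, which gives **three**. In total, a diamond has ten AMOs.

**Definition 12.** The graph $H_m$ consists of diamonds $D_1,\dots,D_{2m}$ with vertices $a_i,b_i,c_i,d_i$, and of the $2m-1$ bridges needed to complete the path
$$b_1,a_1,\ \dots,\ b_m,a_m,\ a_{m+1},b_{m+1},\ \dots,\ a_{2m},b_{2m}.$$
We call this path the *spine* and its central bridge $e^*=a_ma_{m+1}$. Let $h(j)$ be the number of diamonds strictly between $D_j$ and $e^*$.

```
d1---c1     d2---c2        c3---d3     c4---d4
|  /  |     |  /  |        |  \  |     |  \  |
b1---a1-----b2---a2---e*---a3---b3-----a4---b4
  120         80             80          120
```
*Figure 1: The graph $H_2$, with the number of AMOs whose source lies in each diamond.*

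The graph $H_m$ is chordal, has $n=8m$ vertices and maximum degree four, and its largest cliques are triangles. Its bridges are pairwise disjoint.

**Lemma 13.** *The number of AMOs of $H_m$ with source in $D_j$ is*
$$M_j=10\cdot2^{2m-1}(3/2)^{h(j)}\ \le\ (2/3)^{m-h(j)}\,|\Omega(H_m)|.$$

*Proof.* Apply Lemma 11. The $h(j)$ diamonds between $D_j$ and $e^*$ have gate $b_i$, and the other diamonds apart from $D_j$ have gate $a_i$. The inequality follows from $|\Omega(H_m)|\ge M_1+M_{2m}$ and $h(1)=h(2m)=m-1$. ∎

The source is thus exponentially more likely to lie at either end than in the middle. In degree three, no such imbalance can accumulate.

**Lemma 14.** *If $H$ has maximum degree at most 3, then $\mathrm{bar}(H)=O(1)$.*

*Proof of Theorem 2.* The flip graph of an MEC is the product of the flip graphs of its components. Let $\mathrm{bar}$ be the largest barrier of a component. Each subproblem $F$ has at most $\Delta$ vertices, so $\tau(F)\le(\Delta!)^2$. Lemma 7, Theorem 9 and Lemma 14 now give all claims except the last.

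In $H_m$, each triangle of $D_1$ or $D_{2m}$ has $W=6\cdot3^{m-1}2^m$. Any sequence of cliques from $D_1$ to $D_{2m}$ has two consecutive members whose intersection is contained in $\{a_m\}$. Their overlap is at most $|\Omega_{\{a_m\}}|=4^m$. Hence $\mathrm{bar}(H_m)\ge2(3/2)^m$. ∎

## 5. Slow Mixing on the Full Posterior

A sampler may leave the true class and try to go around the barrier. We show that this does not help, because each additional edge perturbs only a bounded part of the orientation.

In this section, $\Omega=\Omega(H_m)$ and $\Sigma$ is $\rho$-faithful to $H_m$. All statements are for sufficiently large $n=8m$.

Fix an I-map $G$ and a topological ordering with first vertex $s$. Each vertex is independent of its other predecessors given its parents. By faithfulness, the parents separate it from these predecessors in $H_m$. This has the following consequence:

> $(\ast)$ If $u$ precedes $v$, and $H_m$ has a $u$-$v$-path whose inner vertices all come after $v$, then $u\to v$ is an edge of $G$.

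In particular, $G$ contains an orientation of $H_m$. We call its remaining edges *extra*. A block of $H_m$ is *dirty* if it contains the head of an extra edge, and *clean* otherwise. Gates refer to $s$.

**Lemma 15.** *The graph $G$ orients every clean block as an AMO whose source is the gate.*

*Proof.* Let $g$ be the gate of a clean block and $y$ its earliest vertex. Suppose $y\ne g$, so that $s$ lies outside the block. Walk from $y$ to $g$ within the block, and then along a shortest path to $s$. Let $u$ be the first vertex on this walk that precedes $y$. By $(\ast)$, the edge $u\to y$ is in $G$. The vertex $g$ separates $u$ from $y$ in $H_m$, so this edge is extra, a contradiction.

Next, suppose the block contains edges $x\to z\leftarrow x'$, where $x$ and $x'$ are not adjacent in $H_m$. By $(\ast)$, an extra edge joins $x$ and $x'$, again a contradiction. ∎

**Lemma 16.**

1. *If $G$ has $k$ extra edges, then some $G'\in\Omega$ with source $s$ differs from $G$ in the direction of at most $k$ bridges and in at most $5k$ parent sets.*
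2. *At most $(64n^2)^kM_j$ I-maps have $k$ extra edges and a topological ordering that starts in $D_j$.*

*Proof.* Each vertex lies in one diamond and at most one bridge. So at most $k$ bridges are dirty, and the dirty blocks together contain at most $5k$ vertices and $6k$ edges.

For the first claim, delete the extra edges and reorient every dirty block as an AMO whose source is the gate. The result lies in $\Omega$ by Lemmas 11 and 15. Only vertices of dirty blocks change their parents.

For the second claim, there are at most $n^{2k}$ choices of extra edges, and they determine the dirty blocks. These blocks have at most $2^{6k}$ orientations. By Lemmas 11 and 15, there are at most $M_j$ choices for $s\in D_j$ together with the orientation of the clean blocks. ∎

We isolate what is needed from the data.

**Definition 17.** The weights $w$ are *sharp* if they have a common value $w^*$ on $\Omega$ and:

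- every I-map with $k$ extra edges has weight at most $n^{-4k}w^*$;
- the DAGs that are not I-maps have total weight at most $\exp(-n)\,w^*$.

**Proposition 18.** *If $w$ is sharp, then the conclusions of Theorem 1 hold.*

*Proof.* By Lemma 16,
$$\pi(\text{outside }\Omega)\le\sum_{k\ge1}(64n^{-2})^k+\exp(-n)=O(n^{-2}).$$
By the mirror symmetry of $H_m$, each direction of $e^*$ occurs in half of $\Omega$. This proves the first part.

For an I-map $G$, let $\mathrm{pos}(G)$ be the number of bridges directed towards $D_1$, minus $m-\frac12$. An AMO with source in $D_j$ has $|\mathrm{pos}|=h(j)+\frac12$, and the sign of $\mathrm{pos}$ determines its orientation of $e^*$.

Let $\mathcal M$ consist of the I-maps with $|\mathrm{pos}|\le m/2$ and of all DAGs that are not I-maps. Consider an I-map in $\mathcal M$ with $k$ extra edges and first vertex in $D_j$. The first part of Lemma 16 gives $h(j)\le m/2+k$. Its second part and Lemma 13 then yield
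$$\pi(\mathcal M)\ \le\ \exp(-n)+\sum_{k\ge0}2m\,(2/3)^{m/2-k}(64n^{-2})^k\ \le\ \exp(-n)+4m\,(2/3)^{m/2}\ \le\ \exp(-n/40).$$
The last step uses $\ln(3/2)/16>1/40$.

The bridges are disjoint, so a step of an $m$-local chain reverses at most $m$ of them. Between two graphs outside $\mathcal M$, such a step cannot change the sign of $\mathrm{pos}$.

The law of $G_0$ is pointwise at most $2\pi$. By stationarity, so is the law of every $G_i$. For $t\le\exp(n/50)$, the probability that the chain visits $\mathcal M$ by time $t$, or that $G_t\notin\Omega$, is therefore at most
$$2(t+1)\exp(-n/40)+O(n^{-2})=O(n^{-2}).$$
Otherwise, $G_0$ and $G_t$ are AMOs with the same sign of $\mathrm{pos}$, so they agree on $e^*$. This proves the second part.

By averaging, some starting graph is at total variation distance at least $1/2-O(n^{-2})$ from $\pi$ at time $\lfloor\exp(n/50)\rfloor$. The bound on the mixing time follows. ∎

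It remains to show that polynomially many samples produce sharp weights.

**Proposition 19.** *Fix $\kappa\ge1$. There is a constant $C'$ such that, for $N\ge(n/\rho)^{C'}$, the BIC weights are sharp with probability $1-O(n^{-2})$. The same holds for the BGe weights if all eigenvalues of $\Sigma$ lie in $[1/\kappa,n^\kappa]$.*

Thus, under BIC, every Gaussian distribution that is faithful to $H_m$ exhibits slow mixing once the sample is large enough. To keep the sample size polynomial, we need correlations that do not decay exponentially along the spine.

**Lemma 20.** *There is a covariance matrix with eigenvalues in $[1/5,n^2]$ that is $n^{-17}$-faithful to $H_m$.*

*Proof of Theorem 1.* Take the matrix of Lemma 20 and any AMO of $H_m$ as the true DAG. It has maximum degree four. Its in-degrees are at most two, because a vertex and its parents form a clique. Apply Propositions 19 and 18 with $\kappa=5$ and $C=18C'$. ∎

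## 6. Conclusion

Sparsity, abundant data and a start in the true class do not guarantee that a local DAG sampler converges in polynomial time. The obstacle is the uneven distribution of Markov equivalent DAGs over their possible source cliques, and score comparisons cannot detect it. In bounded degree, this distribution determines the speed of the flip walk, and it can be computed from the CPDAG.

Theorem 1 is a worst-case statement. Its witness has a polynomially large condition number, and we have not optimized $C$. The theorem does not apply to chains on equivalence classes, or to methods that use other target distributions, such as tempering and order MCMC (Friedman and Koller, 2003). For classes of large degree, we leave open whether $\tau$ can be approximated within a polynomial factor in polynomial time.

## 7. Missing Proofs

### 7.1 Proof of Lemma 14

We first show that every block is complete or a diamond. A block that is not complete has two maximal cliques whose intersection $S$ separates their remaining vertices. By 2-connectivity, $|S|\ge2$. The vertices of $S$ have degree at least $|S|+1$. Hence $|S|=2$, the two cliques form a diamond, and $S$ has no neighbors outside it. Any further component of the block would be attached to only one of the other two vertices, since $S$ separates them. This contradicts 2-connectivity.

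A cut vertex of $H$ that lies in a diamond has degree two in that diamond. So, in every block, the number of AMOs with a given source is the same for all cut vertices. For any source, this number lies between 1 and 6.

Write $R(s)=|\Omega_{\{s\}}|$. The gate of a block not containing $s$ is a cut vertex. By Lemma 11, the products for $R(s)$ and $R(s')$ can differ only in the at most six blocks that contain $s$ or $s'$. Thus all $R(s)$ agree up to a constant factor. Also, $W(K)\le4\max_sR(s)$.

Suppose $\Omega_K\cap\Omega_{K'}$ contains an AMO, with source $s\in K\cap K'$. We may reorient the blocks not containing $s$ in any way permitted by Lemma 11 without leaving this intersection. Hence every nonzero overlap is at least $R(s)/6^3$ for some $s$. Since $J^*>0$, the barrier is bounded by a constant. ∎

### 7.2 Proof of Proposition 19

Here $n^{O(x)}$ denotes a factor whose logarithm is $O(x\ln n)$ in absolute value. Constants may depend on $\nu$ and $\kappa$, but not on $N$. We take $C'\ge8$.

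**Local scores.** Fix $v$ and $A$ with $|A|=j$. Let $\sigma^2(v,A)$ be the conditional variance of $v$ given $A$. Let $q(v,A)$ be the true conditional density of the data column $v$ given the columns $A$.

The true residual vector is Gaussian and independent of the columns $A$. Its squared norm, divided by $\sigma^2(v,A)$, therefore splits as $Y+Y'$, where
$$Y=\mathrm{RSS}(v,A)/\sigma^2(v,A)\sim\chi^2_{N-j},\qquad Y'\sim\chi^2_j .$$
Substituting into the Gaussian density gives
$$\mathrm{RSS}(v,A)^{-N/2}=c_N\,q(v,A)\,\exp\Big(\frac{Y'}2+\frac N2\Big(\frac YN-1-\ln\frac YN\Big)\Big),\tag{1}$$
where $c_N$ depends only on $N$.

A $\chi^2_d$ variable lies in $[d-2\sqrt{dx},\ d+2\sqrt{dx}+2x]$ with probability at least $1-2\exp(-x)$ (Laurent and Massart, 2000). We take $x=(j+4)\ln n$, so that $j\le x\le n^2$. There are at most $n^{j+1}$ pairs $(v,A)$ with $|A|=j$. With probability $1-O(n^{-2})$, all pairs therefore satisfy
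$$Y'\le5x,\qquad|Y-N|\le4\sqrt{Nx}.\tag{2}$$
Since $0\le z-1-\ln z\le(z-1)^2$ for $|z-1|\le1/2$, the exponent in (1) lies in $[0,11x]$. For the BIC score we conclude that
$$s(v,A)=c_N\,q(v,A)\,N^{-|A|/2}\,\xi(v,A),\qquad\xi(v,A)=n^{O(|A|+1)}.\tag{3}$$

For the BGe score, we also use that $\Sigma/2\preceq\mathbf S/N\preceq2\Sigma$ with probability at least $1-2\exp(-n)$ when $N\ge100n$ (Davidson and Szarek, 2001). On this event, $\mathbf S\preceq I+\mathbf S\preceq(1+2\kappa/N)\mathbf S$. Schur complements are monotone, so $1\le(T/\mathrm{RSS})^{N/2}\le\exp(\kappa)$. Furthermore,
$$T=N\,n^{O(1)},\qquad\det(I+\mathbf S_A)=N^jn^{O(j)},$$
$$\Gamma\big(\tfrac{N+\nu+j}2\big)=\Gamma\big(\tfrac N2\big)N^{(\nu+j)/2}n^{O(j+1)},\qquad\Gamma\big(\tfrac{\nu+j}2\big)=n^{O(j+1)} .$$
Together, these give
$$s_{\rm BGe}(v,A)=\Gamma(N/2)\,s_{\rm BIC}(v,A)\,n^{O(j+1)}.\tag{4}$$
So (3) holds for BGe as well, with a different $c_N$.

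**I-maps.** Let $G$ be an I-map with $k$ extra edges, and take $G'\in\Omega$ from Lemma 16. For both graphs, $\prod_vq(v,\mathrm{Pa}(v))$ is the true density of the data. By (3),
$$\frac{w(G)}{w^*}=\Big(\frac\gamma{\sqrt N}\Big)^k\prod_v\frac{\xi(v,\mathrm{Pa}_G(v))}{\xi(v,\mathrm{Pa}_{G'}(v))}.$$
Only the at most $5k$ vertices with different parent sets contribute. They have at most $4\cdot5k+k$ parents in total in $G$, and at most $10k$ in $G'$. Hence the ratio is at most $(n^{O(1)}/\sqrt N)^k$. This is at most $n^{-4k}$ if $C'$ is large enough.

**Other DAGs.** Fix a DAG $G$ and a topological ordering, and let $\mathrm{Pre}(v)$ be the set of predecessors of $v$. Then
$$\sum_v\ln\sigma^2(v,\mathrm{Pa}_G(v))-\ln\det\Sigma=\sum_v\ln\frac{\sigma^2(v,\mathrm{Pa}_G(v))}{\sigma^2(v,\mathrm{Pre}(v))}.$$
All terms on the right are nonnegative, and they vanish for members of $\Omega$. If $G$ is not an I-map, some $v$ has nonzero partial correlation, given its parents, with another predecessor. The term of $v$ is then at least $-\ln(1-\rho^2)\ge\rho^2$.

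By (2), we have $|\ln(Y/N)|\le8n/\sqrt N$ for all pairs. So the product of the factors $\mathrm{RSS}^{-N/2}$ for $G$, divided by that for a member of $\Omega$, is at most $\exp(-N\rho^2/2+8n^2\sqrt N)$.

As $H_m$ has fewer than $2n$ edges, the edge penalties favor $G$ by a factor of at most $(\sqrt N/\gamma)^{2n}$. Passing to BGe by (4) costs a factor $n^{O(n^2)}$. There are at most $3^{n^2}$ DAGs. The total weight of those that are not I-maps is therefore at most
$$w^*\exp\big(-N\rho^2/2+O(n^3\sqrt N)\big)\le w^*\exp(-n),$$
where we used $\rho^2\sqrt N\ge n^4$. ∎

### 7.3 Proof of Lemma 20

Let $\varepsilon=n^{-2}$. Give the spine edges conductance 1 and all other edges of $H_m$ conductance $\varepsilon$. Let $Q$ be the weighted Laplacian plus $\varepsilon I$, and put $\Sigma=Q^{-1}$. The eigenvalues of $Q$ lie in $[\varepsilon,5]$, as required.

Fix $u,v$ and a set $A$ containing neither, and let $Z$ be the complement of $A$. The conditional covariance matrix of $Z$ given $A$ is $Q_Z^{-1}$. Write $Q=\mathbf D-\mathbf C$, where $\mathbf D$ is diagonal and $\mathbf C\ge0$ contains the conductances. The row sums of $\mathbf D^{-1}\mathbf C$ are below one, so we have the walk-sum expansion (Malioutov et al., 2006)
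$$Q_Z^{-1}=\sum_{i\ge0}(\mathbf D_Z^{-1}\mathbf C_Z)^i\,\mathbf D_Z^{-1}.$$
Thus $(Q_Z^{-1})_{uv}$ vanishes if $A$ separates $u$ from $v$, and it can only decrease when $Z$ shrinks.

If $A$ does not separate them, let $P$ be an induced $u$-$v$-path in $H_m[Z]$. The matrix $Q_P$ is tridiagonal, so
$$(Q_Z^{-1})_{uv}\ \ge\ (Q_P^{-1})_{uv}=\frac{\text{product of the conductances on }P}{\det Q_P}.$$
The path has at most three vertices in each of its first and last diamonds, and it follows the spine in between. The numerator is therefore at least $\varepsilon^4$.

The matrix $Q_P$ is the weighted Laplacian of $P$ plus a diagonal matrix. Its diagonal entries $\delta_x$ equal $\varepsilon$ plus the conductance from $x$ to the outside of $P$. We have $\delta_x\le3$ for the at most six vertices in the first and last diamonds, and $\delta_x\le3\varepsilon$ for all others.

Expand $\det Q_P$ in the $\delta_x$. By the matrix-tree theorem, the coefficient of $\prod_{x\in R}\delta_x$ is the total weight of the spanning forests of $P$ with one vertex of $R$ in each tree. There are at most $n^{|R|}$ such forests, each of weight at most one. Hence
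$$\det Q_P\le\prod_{x\in P}(1+n\delta_x)\le(1+3/n)^n(1+3n)^6=O(n^6).$$
Finally, the conditional variances of $u$ and $v$ are at most $1/\varepsilon$. Their partial correlation is therefore at least $\varepsilon^5/O(n^6)$, which exceeds $n^{-17}$ for large $n$. ∎
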